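\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Fast Mixing of Parallel Glauber Dynamics up to the Interference-Degree Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel Glauber dynamics generates the schedules of a well-studied CSMA algorithm. Jiang, Leconte, Ni, Srikant and Walrand proved that it mixes fast at small fugacities, and deduced low delay on a fraction $1/\Delta$ of the capacity region, where $\Delta$ is the maximum degree of the interference graph. We replace their condition by one on the service rates of a freely chosen reference system. Theirs is the limit of an almost idle reference. If our condition holds with a fixed slack and every neighborhood has bounded total fugacity, then the mixing time on $n$ links is $O(q^{-1}\log n)$, where $q$ is the smallest update probability of a link. The constant does not depend on $\Delta$. Consequently, on any fixed fraction $\rho<1/\chi$ of the capacity region, where $\chi$ is the interference degree, suitable fixed fugacities give this mixing time and mean queue lengths $O(1/q)$. For every $\chi\ge2$, both bounds fail on some graphs of growing degree once $\rho>1/\chi$. For $\chi\ge4$ and $\rho>1/(\chi-1)$, mixing can be exponentially slow even at bounded degree.
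\end{abstract}

\section{Introduction}

Links that share a wireless channel have to take turns, and the rule by which they do so determines both throughput and delay. Maximum Weighted Scheduling supports the whole capacity region \cite{TE}, but solves a hard optimization problem in every slot. Maximal Scheduling is much simpler. It is stable whenever the total arrival rate of each link and its neighbors is below one. This gives a fraction $1/\chi$ of the capacity region \cite{CKLS,WSP}, where the \emph{interference degree} $\chi$ is the largest number of neighbors of a link that can transmit together. In a dense network $\chi$ can be far smaller than the maximum degree $\Delta$. For example, every unit-disk graph has $\chi\le5$.

Carrier Sense Multiple Access (CSMA) with tuned parameters also supports the whole capacity region \cite{JW,NTS}. Its schedule is a Markov chain, the \emph{Glauber dynamics} of the hard-core model, whose parameters are called \emph{fugacities}. Queues can be long when this chain mixes slowly. Jiang, Leconte, Ni, Srikant and Walrand \cite{JLNSW} studied the version in which many links update in parallel. Their main theorem gives logarithmic mixing time under a weighted smallness condition on the fugacities. For bounded $\Delta$ it yields mean queue lengths $O(\log n)$, in a network of $n$ links, on any fraction $\rho<1/\Delta$ of the capacity region. Subramanian and Alanyali \cite{SA} then obtained bounds independent of $n$ on part of the capacity region, again for bounded degree.

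Much more is now known about the hard-core model. Single-site Glauber dynamics mixes in optimal time up to the tree uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\approx e/\Delta$ \cite{Weitz,CLV,CE,CFYZ22}. Blanca et al.\ \cite{BCCPSV} treat arbitrary block updates, with constants that depend on $\Delta$. Guo and Pan \cite{GP} remove that dependence, but need a lower bound on the marginal probabilities, and no such bound is available in the presence of large cliques. Conditions on the least eigenvalue of the graph reach beyond $\lambda_c(\Delta)$ on graphs that are far from bipartite \cite{CCCYZ,GJMPPS}.

In scheduling, however, it is the marginals (the service rates) that are prescribed. The usual way to pass from rates to fugacities is a union bound. For equal rates and large $\Delta$, it keeps the fugacities below $\lambda_c(\Delta)$ only while the total rate of a neighborhood is below about $e/(1+e)\approx0.73$, the constant of Davies and Perkins \cite{DP}. In this paper we work with service rates directly and reach the value $1$.

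Our contributions are as follows. Here $q$ is the smallest probability with which a link is updated in a slot.
\begin{itemize}
\item We give a condition for fast mixing in terms of the service rates of a \emph{reference} fugacity vector. It includes the condition of \cite{JLNSW}, and it also holds whenever the neighbors of each link have total service rate below one. With a fixed slack and bounded total fugacity in each neighborhood, it gives mixing time $O(q^{-1}\log n)$, uniformly over all graphs and all distributions of the parallel updates.

\item On any fixed fraction $\rho<1/\chi$ of the capacity region, suitable fixed fugacities give mixing time $O(q^{-1}\log n)$ and mean queue lengths $O(1/q)$. No assumption on the degrees is needed.

\item The fraction $1/\chi$ is exact for these bounds. For $\chi\ge2$ and $\rho>1/\chi$, there are networks of growing degree in which every stabilizing choice of fixed fugacities makes the mixing time and some mean queue length $\Omega(n/q)$.

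\item At bounded degree, mixing can be exponentially slow once the total service rate of the neighbors of a link may exceed one. The same holds once $\rho>1/(\chi-1)$, for $\chi\ge4$.
\end{itemize}

The closest work concerns graph colorings. Abbaszadeh Minab et al.\ \cite{MCCMS} sample the hard-core model with prescribed marginals below $1/(2(\Delta+1))$ by running a system of many interacting copies. They observe that optimal mixing for colorings would extend the range to $1/(\Delta+1)$. Building on Yang \cite{Yang}, Boban et al.\ \cite{Boban} recently proved optimal mixing with $(1+\delta)\Delta$ colors for large $\Delta$. A key step of theirs bounds the influences in a hard-core model derived from one color class, by path coupling for a ``field-flip'' chain that combines Kempe flips with field dynamics. Our Lemma~\ref{lem:influence} adapts that idea to an arbitrary reference and a weighted distance. Beyond this adaptation, our contribution is the passage to parallel updates with no degree bound and no lower bound on the marginals, together with the thresholds above. Other borrowed techniques are credited where they are used.

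Section~\ref{sec:model} describes the algorithm. Section~\ref{sec:mixing} states the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:delay} treats queue lengths, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{CSMA Scheduling and Parallel Glauber Dynamics}\label{sec:model}

The interference graph $G=(V,E)$ has one vertex for each of the $n$ links, and an edge for each conflicting pair. Let $\N_v$ be the set of neighbors of $v$, and let $\N_v^+=\N_v\cup\{v\}$. For a vector $x$ and $A\subseteq V$ we write $x(A)=\sum_{v\in A}x_v$. Inequalities between vectors are componentwise.

A \emph{schedule} is an independent set $\sigma$ of $G$, which we identify with its indicator vector. We write $\sigma+v$ and $\sigma-v$ for the result of adding or removing $v$. Let $\Omega$ be the set of schedules. Its convex hull $\Lambda$ is the (closed) \emph{capacity region}. The interference degree is $\chi=\max_{v\in V,\sigma\in\Omega}|\sigma\cap\N_v^+|$.

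Each link has a fugacity $\lambda_v>0$, and $p_v=\lambda_v/(1+\lambda_v)$. One slot of the dynamics \cite{NTS,JLNSW} is as follows.

\medskip
\noindent\textbf{Parallel Glauber Dynamics}
\begin{enumerate}
\item Draw a \emph{decision schedule} $\m\in\Omega$ with probability $q_\m$, independently of the past.
\item Each $v\in\m$ tosses a coin with success probability $p_v$. It is active in this slot if the coin succeeds and no neighbor was active in the previous slot. Otherwise it is idle.
\item Links outside $\m$ keep their states.
\end{enumerate}
\medskip

The algorithm in which the active links transmit is called PGD-CSMA. Put $q_v=\sum_{\m\ni v}q_\m$, and assume throughout that $q=\min_vq_v>0$. In the INTENT scheme of \cite{JLNSW}, every link sends a short message with a common probability, and joins $\m$ if none of its neighbors also sends one. Sending with probability $1/(\Delta+1)$ gives $q\ge1/(e(\Delta+1))$.

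The chain is irreducible, aperiodic and reversible \cite{NTS}. Its stationary distribution is
\[
\pi(\sigma)=\pi_\lambda(\sigma)=\frac1Z\prod_{v\in\sigma}\lambda_v ,
\]
where $Z$ is the normalizing constant. The \emph{service rate} of $v$ is $s_v=s_v(\lambda)=\pi_\lambda(\sigma_v=1)$. Pairing each $\sigma\ni v$ with $\sigma-v$ gives
\begin{equation}\label{eq:rate}
s_v=\lambda_v\,\pi(\sigma\cap\N_v^+=\emptyset)=p_v\,\pi(\sigma\cap\N_v=\emptyset).
\end{equation}

\section{Mixing Time of Parallel Glauber Dynamics}\label{sec:mixing}

\subsection{Definitions}

Let $P$ be the transition matrix. The \emph{mixing time} $T_{mix}$ is the least $t$ such that $P^t(x,\cdot)$ is within total variation distance $1/e$ of $\pi$ for every $x\in\Omega$. Relative entropy is denoted by $D(\mu\|\pi)=\sum_\sigma\mu(\sigma)\log(\mu(\sigma)/\pi(\sigma))$.

\begin{definition}
Let $0<\epsilon<1$. Let $\kappa$ be a positive fugacity vector on $G$, with service rates $y=s(\kappa)$, and put
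\begin{equation}\label{eq:g}
g_v=y_v\min\Big\{1,\frac{\lambda_v}{\kappa_v}\Big\}+(1-y_v)\min\Big\{1,\frac{\kappa_v}{\lambda_v}\Big\}.
\end{equation}
We call $\kappa$ an \emph{$\epsilon$-reference} for $\lambda$ if
\begin{equation}\label{eq:cond}
y(\N_v)\le(1-\epsilon)g_v\qquad\text{for all }v\in V.
\end{equation}
\end{definition}

The reference is used only in the analysis. The links run the dynamics with $\lambda$.

\subsection{Conditions for Fast Mixing}

For comparison, we first recall the main theorem of \cite{JLNSW}.

\begin{theorem}[\cite{JLNSW}]\label{thm:old}
Let $f:V\to(0,\infty)$ have minimum $m$ and maximum $M$. If
\[
\theta=\min_v\Big\{q_vf(v)-\sum_{w\in\N_v}q_wp_wf(w)\Big\}>0,
\]
then $T_{mix}\le\lceil(M/\theta)\log(enM/m)\rceil$.
\end{theorem}

Our main theorem is the following. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that $\lambda$ has an $\epsilon$-reference, and that $\lambda(\N_v^+)\le B$ for all $v$, where $B\ge1$. Put
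\begin{equation}\label{eq:gamma}
\gamma=\frac q2\,(4B)^{-1-4B/\epsilon}.
\end{equation}
Then $D(\mu P\|\pi)\le(1-\gamma)D(\mu\|\pi)$ for every distribution $\mu$ on $\Omega$, the eigenvalues of $P$ other than $1$ lie in $[0,1-\gamma]$, and
\begin{equation}\label{eq:tmix}
T_{mix}\le2\big\lceil\gamma^{-1}\log(9nB)\big\rceil .
\end{equation}
\end{theorem}

Different references give different conditions. An almost idle reference recovers the condition of Theorem~\ref{thm:old}.

\begin{corollary}\label{cor:old}
Under the hypothesis of Theorem~\ref{thm:old}, $\lambda$ has an $\epsilon$-reference for every $0<\epsilon<\theta/M$. Hence Theorem~\ref{thm:main} applies with $B=\max\{1,\max_v\lambda(\N_v^+)\}$.
\end{corollary}

\begin{IEEEproof}
Put $h_v=q_vf(v)\le M$, so that $\sum_{w\in\N_v}p_wh_w\le h_v-\theta<(1-\epsilon)h_v$. Take $\kappa_v=\tau p_vh_v$ and let $\tau\to0$. Then $y_v=\tau p_vh_v+O(\tau^2)$. Since $p_v+p_v/\lambda_v=1$, we also have $g_v=\tau h_v+O(\tau^2)$. So (\ref{eq:cond}) holds for small $\tau$.
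\end{IEEEproof}

A busy reference gives conditions on the service rates.

\begin{corollary}\label{cor:rates}
Let $0<\epsilon<1$.
\begin{itemize}
\item[(a)] Suppose that $s=s(\lambda)$ satisfies $s(\N_v)\le1-\epsilon$, and that $\lambda_v\le L$, for all $v$. Then Theorem~\ref{thm:main} applies with $B=L+(1+L)/\epsilon$.
\item[(b)] Suppose that $y=s(\kappa)$ satisfies $y(\N_v^+)\le1-\epsilon$ for all $v$. Then Theorem~\ref{thm:main} applies with $B=1/\epsilon$ to every positive $\lambda\le\kappa$, including $\lambda=\kappa$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
(a) Take $\kappa=\lambda$. Then $g_v=1$ and (\ref{eq:cond}) holds. By (\ref{eq:rate}) and a union bound, $s_w\ge\epsilon p_w$. So $\lambda_w\le(1+L)s_w/\epsilon$, and we sum over $w\in\N_v$.

(b) Here $g_v\ge1-y_v$ and $y(\N_v)\le1-\epsilon-y_v\le(1-\epsilon)(1-y_v)$, so (\ref{eq:cond}) holds. By (\ref{eq:rate}) and a union bound, $y_w\ge\epsilon\kappa_w$. Thus $\lambda(\N_v^+)\le y(\N_v^+)/\epsilon\le1/\epsilon$.
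\end{IEEEproof}

\begin{remark}
Corollary~\ref{cor:rates} is not confined to the uniqueness regime. Already on a complete graph, part (b) allows $\lambda_v=(1-\epsilon)/(\epsilon n)$, which is an arbitrarily large multiple of $\lambda_c(\Delta)$ for small $\epsilon$. On the $\Delta$-regular tree, the service rate $1/\Delta$ corresponds exactly to $\lambda_c(\Delta)$. We use this in Theorem~\ref{thm:exp} to show that the constant $1$ in part (a) is optimal for every $\Delta\ge3$.
\end{remark}

\begin{remark}
The gain over Theorem~\ref{thm:old} is in the range of parameters. Where Theorem~\ref{thm:old} applies, its constant has a much better dependence on the slack and does not involve $B$. Some dependence on the fugacities is necessary in Theorem~\ref{thm:main}. Two conflicting links with a common large fugacity $L$ have service rates below $1/2$, but need $\Omega(L)$ slots to mix.
\end{remark}

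\section{Proof of Fast Mixing}\label{sec:proof}

We first use the reference to show that deleting links changes the stationary distribution only slightly. This gives an entropy inequality for the states of single links. That inequality lets us reduce the problem to small fugacities, where parallel updates can be treated directly.

\subsection{Preliminaries}

For $U\subseteq V$, let $\Omega_U$ be the set of schedules contained in $U$. For fugacities $\lambda'$, let $\pi_{U,\lambda'}$ be the product-form distribution on $\Omega_U$, with normalizing constant $Z_U(\lambda')$. Given the states of the links outside a set $S$, the schedule inside $S$ has law $\pi_{U,\lambda}$ under $\pi$. Here $U$ consists of the links of $S$ with no active neighbor outside $S$.

For $f:\Omega\to[0,\infty)$ and $\sigma\sim\pi$, put $\Ent f=E[f\log f]-E[f]\log E[f]$. If $f=\mu/\pi$, then $\Ent f=D(\mu\|\pi)$. Let $\Ent(f\mid O)$ be the same quantity under the conditional law of $\sigma$ given a random variable $O$. By Jensen's inequality,
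\begin{equation}\label{eq:refine}
E\Ent(f\mid O')\le E\Ent(f\mid O)\qquad\text{if $O$ is a function of $O'$.}
\end{equation}
For a fixed set $S$, let $P_Sf=E[f\mid\sigma\setminus S]$ and
\[
H(S)=E\Ent(f\mid\sigma\setminus S)=\Ent f-\Ent(P_Sf).
\]
Then $H$ is increasing in $S$, and $H(V)=\Ent f$. A decision schedule is an independent set, so updating it is the same as resampling it from $\pi$ given the other links. Therefore $P=\sum_\m q_\m P_\m$.

\subsection{Exchanging Links with the Reference}

In this subsection and the next we assume the hypotheses of Theorem~\ref{thm:main}. The weights $g$ are those of (\ref{eq:g}), and they stay fixed when the fugacities are perturbed. We use the distance
\[
\Phi(X,X')=g(X\triangle X').
\]
As explained in the introduction, the chain in the next proof follows the field-flip idea of \cite{Boban}. It is analyzed by path coupling \cite{BD}. The final comparison of two stationary distributions is standard (see, e.g., \cite{BCCPSV}).

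\begin{lemma}\label{lem:influence}
Suppose that $|\log(\lambda'_v/\lambda_v)|\le\epsilon/2$ for all $v$, and let $U'\subseteq U\subseteq V$. Then
\[
\sum_{w}g_w\big|\pi_{U,\lambda'}(\sigma_w=1)-\pi_{U',\lambda'}(\sigma_w=1)\big|\le\frac2\epsilon\,y(U\setminus U').
\]
\end{lemma}

\begin{IEEEproof}
For $v\in U$ put $a_v=\min\{1,\lambda'_v/\kappa_v\}$ and $b_v=\min\{1,\kappa_v/\lambda'_v\}$. For $v\notin U$ put $a_v=0$. For $v\in U$ we have $y_va_v+(1-y_v)b_v\ge e^{-\epsilon/2}g_v\ge(1-\epsilon/2)g_v$. So by (\ref{eq:cond}),
\begin{equation}\label{eq:slack}
y(\N_v)-y_va_v-(1-y_v)b_v\le-\epsilon g_v/2 .
\end{equation}

\emph{Step 1: a random map on $\Omega_U$.}
Fix $Y\in\Omega$, $u>0$ and $\omega\in[0,1]^V$. Given $X\in\Omega_U$, call a link $v\in Y\setminus X$ \emph{open} if $\omega_v<a_ve^{-ug_v}$. Call a link $v\in X\setminus Y$ open if $\omega_v<b_ve^{-ug_v}$. A connected component of the subgraph induced by $X\triangle Y$ \emph{flips} if all its links are open. Let $T_UX$ agree with $Y$ on the components that flip, and with $X$ elsewhere. Different components are not adjacent, and links of $X\cap Y$ have no neighbors in $X\cup Y$. Also, a component that meets $V\setminus U$ never flips. Hence $T_UX\in\Omega_U$.

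Nothing flips unless $(u,\omega)$ belongs to
\[
\mathcal A=\{(u,\omega):\omega_v<e^{-ug_v}\text{ for some }v\in V\}.
\]
This set has Lebesgue measure $R$ with $0<R\le\sum_v1/g_v$. Draw $(u,\omega)$ uniformly from $\mathcal A$, and independently draw $Y\sim\pi_\kappa$. For a component $C$, put
\[
r(C)=\prod_{v\in C\cap X}b_v\prod_{v\in C\cap Y}a_v\in[0,1].
\]
Then
\begin{equation}\label{eq:flip}
g(C)\Pr(C\text{ flips}\mid Y)=\frac{g(C)}R\int_0^\infty r(C)e^{-ug(C)}\,du=\frac{r(C)}R .
\end{equation}
Thus a component contributes at most $1/R$ to the expected distance moved, however large it is.

\emph{Step 2: the map preserves $\pi_{U,\lambda'}$.}
Let $X\sim\pi_{U,\lambda'}$ be independent of $Y$. First fix $u$ and let $\omega$ be uniform on $[0,1]^V$. Condition on $X\cap Y$, on $X\triangle Y$, and on the restriction of $X$ to the components that meet $V\setminus U$.

Every other component $C$ has a unique bipartition $\{A,A'\}$, where one side is empty if $|C|=1$. One side lies in $X$ and the other in $Y$. These choices are independent across components, and so are the flips. The choice $A\subseteq X$ has weight $\prod_{v\in A}\lambda'_v\prod_{v\in A'}\kappa_v$. Multiplying this weight by the flip probability gives
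\[
e^{-ug(C)}\prod_{v\in C}\min\{\lambda'_v,\kappa_v\},
\]
which is symmetric in $A$ and $A'$. So detailed balance holds in each component, and $T_UX\sim\pi_{U,\lambda'}$. The map is the identity when $(u,\omega)\notin\mathcal A$. It therefore still preserves $\pi_{U,\lambda'}$ when $\omega$ is conditioned on $(u,\omega)\in\mathcal A$. Now average over $u$.

\emph{Step 3: contraction.}
Let $X$ and $X'=X+v$ belong to $\Omega_U$, with $v\notin X$. Note that $X\cap\N_v=\emptyset$. Apply the same random map to both, and let $\Gamma=\Phi(T_UX,T_UX')-g_v$.

If $v\in Y$, then $\{v\}$ is a component of $X\triangle Y$, and the remaining components are those of $X'\triangle Y$. By (\ref{eq:flip}), $R\,E[\Gamma\mid Y]=-a_v$.

If $v\notin Y$, let $C_1,\dots,C_k$ be the components of $X\triangle Y$ adjacent to $v$. Each contains a link of $Y\cap\N_v$, so $k\le|Y\cap\N_v|$. In $X'\triangle Y$ they merge with $v$ into one component $C$, and the other components are unchanged. If $C$ flips, then every $C_i$ flips and the two images coincide. If $C$ does not flip, the images differ exactly at $v$ and on those $C_i$ that flip. In both cases
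\[
\Gamma=\sum_{i=1}^kg(C_i)\mathbf 1\{C_i\text{ flips}\}-g(C)\mathbf 1\{C\text{ flips}\}.
\]
Write $r_i=r(C_i)$. By (\ref{eq:flip}) and the inequality $1-\prod_ir_i\le\sum_i(1-r_i)$,
\[
R\,E[\Gamma\mid Y]=\sum_ir_i-b_v\prod_ir_i\le k-b_v\le|Y\cap\N_v|-b_v .
\]

Averaging over $Y$ and using (\ref{eq:slack}) gives $E\Gamma\le-\epsilon g_v/(2R)$. Any two schedules of $\Omega_U$ are joined, through their intersection, by single-link changes whose lengths add up to their distance. Hence
\begin{equation}\label{eq:contract}
E\,\Phi(T_UX,T_UX')\le\Big(1-\frac\epsilon{2R}\Big)\Phi(X,X')\qquad\text{for all }X,X'\in\Omega_U .
\end{equation}

\emph{Step 4: comparing $U$ with $U'$.}
Let $X'\in\Omega_{U'}$, and use the same $(Y,u,\omega)$ for $T_U$ and $T_{U'}$. The two images of $X'$ can differ only on components that contain a link of $Y\cap(U\setminus U')$. These never flip under $T_{U'}$. By (\ref{eq:flip}),
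\begin{equation}\label{eq:perturb}
E\,\Phi(T_UX',T_{U'}X')\le y(U\setminus U')/R .
\end{equation}
Now let $(X,X')$ be a coupling of $\pi_{U,\lambda'}$ and $\pi_{U',\lambda'}$ that minimizes $W=E\,\Phi(X,X')$. By Step 2, $(T_UX,T_{U'}X')$ is another such coupling. So (\ref{eq:contract}) and (\ref{eq:perturb}) give
\[
W\le\Big(1-\frac{\epsilon}{2R}\Big)W+\frac{y(U\setminus U')}R,
\]
that is, $W\le2y(U\setminus U')/\epsilon$. The sum in the lemma is at most $W$.
\end{IEEEproof}

\subsection{Entropy of Single Links}

Write $\mu_v$ for the law of $\sigma_v$ under $\mu$. Inequalities of the following type are usually derived from a lower bound on the marginals \cite{CLV,GP}, or from influence bounds over a wide range of fugacities \cite{AJKPV,CE}. We instead examine the extremal distribution, in the spirit of Caputo, M\"unch and Salez \cite{CMS}. It turns out to lie in the narrow range covered by Lemma~\ref{lem:influence}.

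\begin{lemma}\label{lem:marginal}
Let $K=1+4B/\epsilon$, $U\subseteq V$ and $\psi=\pi_{U,\lambda}$. Every distribution $\mu$ on $\Omega_U$ satisfies
\[
\sum_{v\in U}D(\mu_v\|\psi_v)\le K\,D(\mu\|\psi).
\]
\end{lemma}

\begin{IEEEproof}
Let $\mu$ maximize the continuous function $J(\mu)=\sum_{v\in U}D(\mu_v\|\psi_v)-KD(\mu\|\psi)$. It suffices to show that $\mu=\psi$.

First, $\mu$ has full support. Otherwise, some $\sigma\in\Omega_U$ outside the support differs at a single link $v$ from a schedule in the support. Mix $\mu$ with the point mass at $\sigma$, giving the latter a small weight $\delta$. Then $D(\mu\|\psi)$ decreases by $\delta\log(1/\delta)+O(\delta)$. The term for $v$ decreases by at most $\delta\log(1/\delta)+O(\delta)$, and the other terms change by $O(\delta)$. Since $K>1$, this increases $J$, a contradiction.

The first-order condition at $\mu$ now reads
\[
K\log\frac{\mu(\sigma)}{\psi(\sigma)}=\sum_{v\in U}\log\frac{\mu_v(\sigma_v)}{\psi_v(\sigma_v)}+\text{const}.
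\]
So $\mu=\pi_{U,\lambda e^h}$, where $(\lambda e^h)_v=\lambda_ve^{h_v}$, $h$ vanishes outside $U$, and
\[
Kh_v=\log\frac{\mu_v(1)}{\mu_v(0)}-\log\frac{\psi_v(1)}{\psi_v(0)}\qquad(v\in U).
\]
Put $A_v(h)=\log Z_{U\setminus\N_v^+}(\lambda e^h)-\log Z_{U-v}(\lambda e^h)$. The log-odds that $v$ is active under $\pi_{U,\lambda e^h}$ equal $\log\lambda_v+h_v+A_v(h)$. Therefore
\begin{equation}\label{eq:fixed}
(4B/\epsilon)\,h_v=A_v(h)-A_v(0)\qquad(v\in U).
\end{equation}

Adding a link of fugacity $x$ multiplies a normalizing constant by a factor in $[1,1+x]$. So $-\sum_{w\in\N_v}\lambda_we^{h_w}\le A_v(h)\le0$, and likewise $-B\le A_v(0)\le 0$. By (\ref{eq:fixed}), $h_v\le\epsilon/4$ for all $v$. This in turn gives $A_v(h)\ge-2B$, and hence $h_v\ge-\epsilon/2$.

Lemma~\ref{lem:influence} thus applies along the whole segment from $0$ to $h$. The derivative of $A_v$ in $h_w$ is the difference between the service rates of $w$ on $U\setminus\N_v^+$ and on $U-v$. With $\|h\|=\max_w|h_w|/g_w$, we obtain
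\[
|A_v(h)-A_v(0)|\le\frac2\epsilon\,y(\N_v)\|h\|\le\frac2\epsilon\,g_v\|h\| .
\]
Together with (\ref{eq:fixed}), this gives $4B\|h\|\le2\|h\|$. Hence $h=0$.
\end{IEEEproof}

\subsection{Parallel Updates at Small Fugacities}

The next lemma holds on any graph. We again bound the increments of an extremal function, as in \cite{CMS}. Treating positive and negative increments separately avoids any lower bound on the fugacities.

\begin{lemma}\label{lem:small}
If $\lambda(\N_v)\le1/4$ and $q_v\ge q$ for all $v$, then $\sum_\m q_\m H(\m)\ge(q/2)\Ent f$ for every $f\ge0$.
\end{lemma}

\begin{IEEEproof}
Removing each $v$ from $\m$ independently with probability $1-q/q_v$ can only decrease the left side. So we may assume that $q_v=q$ for all $v$. Let $f$ maximize
\[
J(f)=\sum_\m q_\m\Ent(P_\m f)-(1-q/2)\Ent f
\]
over $f\ge0$ with $Ef=1$. By homogeneity, it suffices to show that $f$ is constant.

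First, $f>0$. Otherwise there are schedules $\sigma,\sigma'$ that differ at a single link $v$, with $f(\sigma)=0<f(\sigma')$. Then $P_\m f(\sigma)>0$ whenever $v\in\m$. So the decision schedules with $P_\m f(\sigma)=0$ have total probability at most $1-q$. Mixing in a small mass $\delta$ at $\sigma$ then increases $J$ by at least $(q/2)\delta\log(1/\delta)-O(\delta)$, a contradiction.

The first-order condition is therefore
\begin{equation}\label{eq:euler}
(1-q/2)\log f=\sum_\m q_\m\log P_\m f+\text{const}.
\end{equation}
Consider the increments $\log f(\sigma+v)-\log f(\sigma)$, where $v\notin\sigma$ and $\sigma+v\in\Omega$. Let $L$ be their largest absolute value, and let $L_+$ be their largest positive part.

Fix such a pair $\sigma,v$, and put $I_\m=\log P_\m f(\sigma+v)-\log P_\m f(\sigma)$. If $v\in\m$, then $I_\m=0$. If $v\notin\m$, let $W$ be the set of links in $\m\cap\N_v$ with no neighbor in $\sigma$. With shared coins, the updates of $\sigma+v$ and of $\sigma$ have the forms $\tau+v$ and $\tau\cup T$. Here $T\subseteq W$ is independent of $\tau$, and contains each $w\in W$ independently with probability $p_w$. Hence
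\begin{gather*}
e^{-L}\le\frac{P_\m f(\sigma+v)}{Ef(\tau)}\le e^{L_+},\\
\prod_{w\in W}(1-p_w+p_we^{-L})\le\frac{P_\m f(\sigma)}{Ef(\tau)}\le\prod_{w\in W}(1-p_w+p_we^{L_+}).
\end{gather*}
The quantity $-\log(1-p_w+p_we^{-L})$ is at most $\log(1+\lambda_w)$. By Jensen's inequality it is also at most $p_wL$. Thus, for $v\notin\m$,
\[
-L-\lambda(\m\cap\N_v)(e^{L_+}-1)\le I_\m\le L_++\lambda(\m\cap\N_v)\min\{1,L\}.
\]

We insert these bounds into (\ref{eq:euler}), using $\sum_\m q_\m\lambda(\m\cap\N_v)\le q/4$. The upper bound gives
\[
(1-q/2)L_+\le(1-q)L_++(q/4)\min\{1,L\},
\]
so $L_+\le\frac12\min\{1,L\}$. If $L>0$, then $L$ must be attained by a negative increment. The lower bound then gives
\[
(1-q/2)L\le(1-q)L+(q/4)(e^{L_+}-1).
\]
Since $L_+\le1/2$, this implies $L\le\frac12(e^{L_+}-1)\le L_+\le L/2$, which is impossible. So $L=0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

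We first show that
\begin{equation}\label{eq:factor}
\sum_\m q_\m H(\m)\ge\gamma\Ent f\qquad\text{for all }f\ge0 .
\end{equation}
The argument uses a random set of links as in \cite{CLV}, in the differential form of \cite[Lemma 2.2]{GP}. It then passes to the field dynamics of \cite{CFYZ21}.

We may assume that $f=\mu/\pi$ for a distribution $\mu$. The quantity $H(S)$ is the relative entropy between the conditional laws of $\mu$ and $\pi$ given $\sigma\setminus S$, averaged under $\mu$. By the chain rule, for $v\in S$, the difference $H(S)-H(S-v)$ is the corresponding average for the state of $v$ alone. Applying Lemma~\ref{lem:marginal} to each conditional law gives
\[
\sum_{v\in S}\big(H(S)-H(S-v)\big)\le K\,H(S).
\]
Let $S_t$ contain each link with probability $t$, independently of the other links and of $\sigma$. Put $F(t)=E\,H(S_t)$. Then
\[
tF'(t)=E\sum_{v\in S_t}\big(H(S_t)-H(S_t-v)\big)\le K\,F(t).
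\]
So $t^{-K}F(t)$ is nonincreasing, and $F(t)\ge t^K\Ent f$ for $0<t\le1$.

Take $t=1/(4B)$ and $O=\sigma\setminus S_t$. The variable $O$ records some of the active links, but does not record $S_t$. By (\ref{eq:refine}),
\[
E\Ent(f\mid O)\ge E\Ent(f\mid O,S_t)=F(t)\ge t^K\Ent f .
\]
For $o\subseteq x$ we have $\Pr(\sigma=x,O=o)=\pi(x)(1-t)^{|o|}t^{|x\setminus o|}$. So, given $O$, the set $\sigma\setminus O$ has law $\pi_{U,t\lambda}$, where $U$ consists of the links that are neither in $O$ nor adjacent to it. Since $t\lambda(\N_v)\le1/4$, Lemma~\ref{lem:small} applies on $U$ with the decision schedules $\m\cap U$. Averaging over $O$ and using (\ref{eq:refine}) again,
\[
\frac q2\,E\Ent(f\mid O)\le\sum_\m q_\m E\Ent(f\mid O,\sigma\setminus\m)\le\sum_\m q_\m H(\m).
\]
As $\gamma=(q/2)t^K$, this proves (\ref{eq:factor}).

By reversibility, $\mu P$ has density $Pf$. Convexity and (\ref{eq:factor}) give
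\[
\Ent(Pf)\le\sum_\m q_\m\Ent(P_\m f)\le(1-\gamma)\Ent f ,
\]
which is the first assertion. Next take $f=1+\delta\phi$ in (\ref{eq:factor}) and let $\delta\to0$. This gives $E[\phi\,(I-P)\phi]\ge\gamma\Var\phi$. Also, $P$ is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. This is the second assertion.

Finally, let $T=\lceil\gamma^{-1}\log(9nB)\rceil$ and start from any schedule. Except with probability $ne^{-qT}\le1/9$, every link is selected during the first $T$ slots. Condition on such a sequence of decision schedules. A link can be active at time $T$ only if its latest coin succeeded. So a schedule $x$ has probability at most $\prod_{v\in x}p_v\le Z\pi(x)$, and the relative entropy at time $T$ is at most $\log Z\le\sum_v\lambda_v\le nB$. After $T$ more slots it is at most $1/9$. By Pinsker's inequality, the total variation distance at time $2T$ is at most $1/9+\sqrt{1/18}<1/e$. This proves (\ref{eq:tmix}).\hfill$\blacksquare$

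\section{Low Delay CSMA Scheduling}\label{sec:delay}

In slot $t$, link $v$ receives $A_v(t)\in\{0,1\}$ packets. The arrivals are i.i.d.\ over time with mean $\nu_v>0$, and are independent of the schedules. The queue length follows
\[
Q_v(t+1)=[Q_v(t)+A_v(t+1)-\sigma_v(t+1)]_+ .
\]

\subsection{Throughput and Fugacities}

Every vector in the interior of $\Lambda$ equals $s(\lambda)$ for some positive $\lambda$ \cite{JW,JLNSW}. We also need the following well-known inclusions.

\begin{lemma}\label{lem:region}
If $x\in\rho\Lambda$, then $x(\N_v^+)\le\rho\chi$ for all $v$. If $x>0$ and $x(\N_v^+)<1$ for all $v$, then $x$ is in the interior of $\Lambda$.
\end{lemma}

\begin{IEEEproof}
A schedule has at most $\chi$ links in $\N_v^+$, which gives the first claim. For the second, go through the links in any order. Assign to $v$ a subset of $[0,1]$ of measure $x_v$ that is disjoint from the subsets already assigned to its neighbors. A uniform point of $[0,1]$ then defines a random schedule with mean $x$, so $x\in\Lambda$. The hypotheses on $x$ define an open set, so $x$ is an interior point.
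\end{IEEEproof}

\subsection{Delay Performance with Fixed Fugacities}

\begin{theorem}\label{thm:delay}
Let $0<\epsilon<1/2$, and suppose that $\nu(\N_v^+)\le1-2\epsilon$ for all $v$. This holds in particular if $\nu\in\rho\Lambda$ with $\rho\le(1-2\epsilon)/\chi$. Then there are fugacities with service rates $s=\nu/(1-\epsilon)$. Under PGD-CSMA with these fugacities, the mixing time and the steady-state queue lengths satisfy
\[
T_{mix}\le2\Big\lceil\frac1\gamma\log\frac{9n}\epsilon\Big\rceil,\qquad
E[Q_v]\le\frac2{\epsilon\gamma},\qquad\text{where }\gamma=\frac q2\Big(\frac\epsilon4\Big)^{1+4/\epsilon^2}.
\]
\end{theorem}

\begin{IEEEproof}
We have $s(\N_v^+)\le(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. So the fugacities exist by Lemma~\ref{lem:region}, and Corollary~\ref{cor:rates}(b) gives the mixing bound.

For the queue bound we combine a quadratic drift with the Poisson equation of the chain. Fix $v$. The stationary queue length is the supremum, over $k\ge0$, of the arrivals minus the offered service in the last $k$ slots. The schedule is a finite irreducible chain and $\nu_v<s_v$. So the probability that the $k$th term is positive decays exponentially in $k$. That term is at most $k$, and hence all moments of the queue length are finite.

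In steady state, let $(Q,\sigma)$ and $(Q',\sigma')$ be the queue length of $v$ and the schedule in two consecutive slots. Write $Q'=[Q+\xi]_+$, where $\xi$ is the new arrival minus $\sigma'_v$. Then
\[
E(Q'-Q)^2\le E\xi^2\le\nu_v+s_v\le2s_v .
\]
Put $\phi(\sigma)=\sigma_v-s_v$. From $EQ^2=E(Q')^2\le E(Q+\xi)^2$ we get
\begin{equation}\label{eq:drift}
(s_v-\nu_v)EQ\le s_v-E[Q\phi(\sigma')].
\end{equation}
Let $h=\sum_{k\ge1}P^k\phi$, so that $P\phi=h-Ph$. By the eigenvalue bound in Theorem~\ref{thm:main}, $h$ has norm at most $\sqrt{s_v}(1-\gamma)/\gamma$ in $L^2(\pi)$. By the Markov property and stationarity,
\[
E[Q\phi(\sigma')]=E[Qh(\sigma)]-E[Qh(\sigma')]=E[(Q'-Q)h(\sigma')].
\]
By the Cauchy--Schwarz inequality, this is at most $\sqrt2\,s_v(1-\gamma)/\gamma$ in absolute value. So the right side of (\ref{eq:drift}) is at most $2s_v/\gamma$. Since $s_v-\nu_v=\epsilon s_v$, the bound follows.
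\end{IEEEproof}

\begin{remark}
With the INTENT scheme at sending probability $1/(\Delta+1)$, Theorem~\ref{thm:delay} gives $T_{mix}=O(\Delta\log n)$ and $E[Q_v]=O(\Delta)$. The constants depend only on $\epsilon$. On unit-disk graphs this covers every fixed fraction below $1/5$ of the capacity region, at any density of links.
\end{remark}

\section{Interference Graphs with Slow Mixing}\label{sec:lower}

\subsection{Complete Multipartite Graphs}

The fraction $1/\chi$ in Theorem~\ref{thm:delay} cannot be increased, however the fixed fugacities are chosen.

\begin{theorem}\label{thm:sharp}
Let $\chi\ge2$ and $1/\chi<\rho<1$. There are a constant $c>0$ and arbitrarily large graphs of interference degree $\chi$, with arrival rates $\nu\in\rho\Lambda$, for which the following holds. Under the INTENT scheme with any sending probability in $(0,1)$, and for all fugacities with $s(\lambda)>\nu$,
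\[
T_{mix}\ge cn/q\qquad\text{and}\qquad\max_vE[Q_v]\ge cn/q .
\]
\end{theorem}

\begin{IEEEproof}
Take $k$ groups $V_1,\dots,V_k$ of $\chi$ links each, and one more group consisting of a single link $z$. Two links conflict when they belong to different groups. Then $n=\chi k+1$, and the interference degree is $\chi$. Since $z$ has the largest degree, $q_z=q$. Fix $\rho'\in(1/\chi,\rho)$. Put $\nu_z=\rho-\rho'$, and $\nu_v=\rho'/k$ for $v\ne z$. Every group is a schedule, so $\nu\in\rho\Lambda$.

Suppose that $s(\lambda)>\nu$. Let $W_j=\prod_{v\in V_j}(1+\lambda_v)-1$, so that $Z=1+\lambda_z+\sum_jW_j$. Some $j$ has $W_j\le Z/k$. For this $j$,
\[
\frac{\chi\rho'}k\le s(V_j)=\frac{1+W_j}Z\sum_{v\in V_j}p_v\le\frac{(1+W_j)W_j}Z\le\frac{1+Z/k}k .
\]
Hence $Z\ge(\chi\rho'-1)k$. The link $z$ can become active only from the empty schedule. So in steady state it switches on in a given slot with probability at most
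\[
\frac qZ\le\zeta:=\frac q{(\chi\rho'-1)k}.
\]
It switches off with the same probability as it switches on.

Both states of $z$ have probability at least $\alpha=\min\{\rho-\rho',\rho'\}$, because each of the other groups is in use with probability at least $\rho'/k$. Start the chain from $\pi$ conditioned on the less likely state of $z$. For $t\le\alpha/(8\zeta)$, that state is unchanged at time $t$ with probability at least $7/8$. The distance from $\pi$ is then at least $3/8>1/e$. Thus $T_{mix}\ge\alpha/(8\zeta)$.

For the queue, let $T=\lceil\alpha/(2\zeta)\rceil$. In steady state, $z$ is idle throughout the last $T$ slots with probability at least $\alpha-(T-1)\zeta\ge\alpha/2$. On this event, all packets that arrived at $z$ in those slots are still waiting. So $E[Q_z]\ge\nu_zT\alpha/2$. Both lower bounds are of order $n/q$.
\end{IEEEproof}

\subsection{Bounded-Degree Graphs}

The degrees in Theorem~\ref{thm:sharp} grow with $n$, and the slowdown is polynomial. The next theorem gives an exponential slowdown at bounded degree. Part (a) is a direct consequence of a theorem of Mossel, Weitz and Wormald \cite{MWW}. The proofs are in the Appendix.

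\begin{theorem}\label{thm:exp}
In each of the following cases there are constants $c,\lambda>0$ and arbitrarily large graphs, with common fugacity $\lambda$, such that $T_{mix}\ge e^{cn}$ for every distribution of the decision schedule.
\begin{itemize}
\item[(a)] Given $d\ge3$ and $\ell>1$, the graphs are $d$-regular and $s(\N_v)\le\ell$ for all $v$.
\item[(b)] Given $\chi\ge4$ and $\rho>1/(\chi-1)$, the graphs have bounded degree and interference degree $\chi$, and $s\in\rho\Lambda$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Parallel Glauber dynamics mixes in $O(q^{-1}\log n)$ slots on every graph if the total service rate of each link and its neighbors is bounded away from one. Hence PGD-CSMA with suitable fixed fugacities has mean queue lengths $O(1/q)$ on every fixed fraction $\rho<1/\chi$ of the capacity region. For $\chi\ge2$, this fraction is exact for bounds whose constants do not depend on the maximum degree.

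Three questions remain. If the constants may depend on $\Delta$, then for $\chi\ge4$ our results place the threshold for logarithmic mixing only between $1/\chi$ and $1/(\chi-1)$. Our constants grow faster than exponentially in $1/\epsilon$, and we do not know whether a polynomial dependence holds. Finally, we have not analyzed algorithms that adjust the fugacities from the queue lengths.

\appendix[Proof of Theorem~\ref{thm:exp}]

For a hard-core distribution $\pi$, put
\[
\mathcal E_\pi(f)=\sum_\sigma\pi(\sigma)\sum_{v\in\sigma}\big(f(\sigma)-f(\sigma-v)\big)^2 .
\]
The links of a decision schedule are conditionally independent given the other links. So the Efron--Stein inequality gives $E[f\,(I-P)f]\le\mathcal E_\pi(f)$ for every distribution of the decision schedule. A reversible chain with spectral gap $\delta$ has $T_{mix}\ge(1/\delta-1)\log(e/2)$ \cite[Ch.~12]{LP}. It therefore suffices to find $f$ for which $\mathcal E_\pi(f)/\Var_\pi f$ is exponentially small in $n$.

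We use three known facts, for fixed $d\ge3$.
\begin{enumerate}
\item At fugacity $\lambda_c(d)$, the hard-core model on the infinite $d$-regular tree has a unique Gibbs measure, and its occupation probability is $1/d$ \cite{Kelly}.
\item For every $\lambda>\lambda_c(d)$ sufficiently close to $\lambda_c(d)$, single-site Glauber dynamics on a random $d$-regular bipartite graph with $N$ vertices has mixing time $e^{\Omega(N)}$, with probability tending to one \cite{MWW}.
\item Such a random graph has girth above any fixed number with probability bounded away from zero as $N\to\infty$ \cite{Wormald}.
\end{enumerate}

\emph{Proof of (a).}
Let $\rho>1/d$. Let $m_r(\lambda)$ be the largest occupation probability of the root of the $d$-regular tree, over all boundary conditions at depth $r$. By the first fact, $m_r(\lambda_c(d))<\rho$ for some $r$. By continuity, we can fix $\lambda$ as in the second fact with $m_r(\lambda)<\rho$.

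By the second and third facts, there are arbitrarily large $d$-regular graphs $G_0$ with $N$ vertices, girth above $2r+1$, and exponential single-site mixing time. Let $\mu$ be the hard-core distribution on $G_0$. Since $\log(1/\min_I\mu(I))=O(N)$, the single-site spectral gap is exponentially small \cite[Ch.~12]{LP}. So for large $N$ there is a nonconstant $f$ with
\begin{equation}\label{eq:slow}
\mathcal E_\mu(f)\le e^{-c_0N}\Var_\mu f ,
\end{equation}
where $c_0>0$ depends only on $d$ and $\lambda$. Conditioning on the vertices at distance at least $r$ from a given vertex shows that its service rate is at most $m_r(\lambda)<\rho$. Taking $\rho=\ell/d$ proves (a).

\emph{Proof of (b).}
Take $d=\chi-1$, and let $G_0,r,\lambda,\mu,f$ be as above for the given $\rho$. Call the vertices of $G_0$ \emph{sites}. For a large constant $k$, let $G$ have one link $(a,i)$ for each site $a$ and each label $i\in\{1,\dots,k\}$. Links $(a,i)$ and $(b,j)$ conflict if $i\ne j$ and the sites $a,b$ are equal or adjacent. Give every link the fugacity $\lambda/k$. This is the Widom--Rowlinson model with $k$ species, whose resemblance to the hard-core model for large $k$ goes back to \cite{RL}.

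The graph $G$ has degree $(d+1)(k-1)$. Each set $\N_v^+$ is covered by $d+1$ cliques, and contains $d+1$ links with a common label. So the interference degree is $d+1=\chi$. A schedule is a set $S$ of occupied sites, together with one label for each component of $G_0[S]$.

We first bound the service rates. Fix a site $a$, and condition on the schedule at all sites at distance at least $r$ from $a$. Consider a set $S$ of the remaining sites. If $S$ is independent and is not adjacent to an occupied conditioned site, its labelings have total weight $\lambda^{|S|}$. Otherwise they have total weight at most $\lambda^{|S|}/k$. Hence $a$ is occupied with probability at most $m_r(\lambda)+O(1/k)$, uniformly in $N$. For large $k$ this is at most $\rho$. By symmetry among the labels, every link then has service rate at most $\rho/k$. The links with a given label form a schedule, so the constant vector $1/k$ lies in $\Lambda$. As $\Lambda$ is closed under decreasing coordinates toward zero, $s\in\rho\Lambda$.

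It remains to transfer (\ref{eq:slow}) to $G$. Let $\iota(\sigma)$ be the set of occupied sites with no occupied neighbor. A set $S'$ of sites with no isolated site has at most $|S'|/2$ components. So for an independent set $I$ of $G_0$, the schedules with $\iota(\sigma)=I$ have total weight between $\lambda^{|I|}$ and $\lambda^{|I|}(1+\lambda/\sqrt k)^N$. With $\eta=\lambda/\sqrt k$, it follows that
\[
e^{-\eta N}\mu(I)\le\pi(\iota(\sigma)=I)\le e^{\eta N}\mu(I).
\]
In particular, $\Var_\pi(f\circ\iota)\ge e^{-\eta N}\Var_\mu f$.

Removing the active link at a site $a$ either removes $a$ from $I=\iota(\sigma)$, or adds to $I$ a possibly empty set $J$ of neighbors of $a$. In the second case, add the sites of $J$ one at a time. By the Cauchy--Schwarz inequality, $(f(I\cup J)-f(I))^2$ is at most $d$ times the sum of the squared increments of $f$ along the way. The $\mu$-probabilities along the way agree up to a factor that depends only on $d$ and $\lambda$. Moreover, the number of triples $(I,a,J)$ that use a given increment is bounded in terms of $d$. Therefore $\mathcal E_\pi(f\circ\iota)\le Ce^{\eta N}\mathcal E_\mu(f)$ with $C=C(d,\lambda)$, and
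\[
\frac{\mathcal E_\pi(f\circ\iota)}{\Var_\pi(f\circ\iota)}\le Ce^{-(c_0-2\eta)N}.
\]
Fix $k$ so large that also $2\eta<c_0$. Since $n=kN$, this proves (b).\hfill$\blacksquare$

\end{document}
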